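\documentclass[twocolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{algor}{Algorithm}
\newcommand{\G}{\mathcal{G}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\done}{~\hfill$\blacksquare$\vspace{2mm}}

\begin{document}
\title{A Quadratic Width Threshold for Chordal Inverse Covariance Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sparse inverse covariance estimation has a closed-form solution on a chordal graph, but that graph must first be found from the data. We ask how much of the log-likelihood gain of the best chordal graph of treewidth $w$ can be secured in polynomial time, if the returned graph may have a larger treewidth $K$. The classical guarantee of Karger and Srebro loses a factor of $w^{\Theta(w)}$. We show that for Gaussian models the answer changes abruptly when $K$ is of order $w^2$. For $K=w^2+2w$, a deterministic algorithm loses only a factor polynomial in $w$, with no assumption on the conditioning or the true structure of the covariance matrix. For $K\leq(1/8-\delta)w^2$, a loss of $w^{\Omega(w)}$ is unavoidable unless $\mathrm{P}=\mathrm{NP}$. Squaring the clique size is therefore sufficient for a polynomial guarantee and, up to a constant factor, necessary. The algorithm rests on a structure theorem that flattens any Gaussian clique tree to three levels.
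\end{abstract}

\section{Introduction}

Sparse inverse covariance matrices are a standard model for high-dimensional data, and the Graphical Lasso (GL)~\cite{FHT} is the usual way to fit them. Its cost has motivated a search for structures on which the fit is explicit. Fattahi and Sojoudi~\cite{FS} gave conditions under which the GL has the support of the thresholded sample covariance matrix. Fattahi, Zhang and Sojoudi~\cite{FZS} then reduced the GL, under such conditions, to a max-det matrix completion problem. If the support is chordal with treewidth $w$, a recursion solves this problem for $d$ variables in $\mathcal{O}(w^3d)$ operations. However, as the same authors later observed~\cite{ZFS}, thresholding seldom produces a chordal graph. To use the recursion on general data, one has to \emph{choose} a chordal graph of small treewidth that explains the data well.

For $w=1$, the best choice is the tree of Chow and Liu~\cite{CL}. For larger widths, Srebro~\cite{Srebro} proved that the problem is NP-hard for discrete data. Karger and Srebro~\cite{KS} approximated the gain in log-likelihood within a factor of $8^w w!(w+1)!$, and the limits of their construction were examined in~\cite{LS}. The question of a better ratio was raised in~\cite{Srebro}. The methods of~\cite{NB,CG} have stronger guarantees, but they assume that the distribution is close to a model of small treewidth. We know of no published algorithm whose ratio, over all covariance matrices, is independent of $d$ and subexponential in $w$, even if it may return a graph of larger constant width.

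\subsection{Problem Formulation}

Let $\Sigma\succeq0$ be a $d\times d$ sample covariance matrix. For a graph $\G$ on $\{1,\dots,d\}$, consider the Gaussian maximum likelihood problem
\begin{equation}\label{mle}
f(\G)=\min_{S\succ0,\ \mathrm{supp}(S)\subseteq\G}\ -\log\det S+\mathrm{trace}(\Sigma S).
\end{equation}
This is the dual of the max-det completion problem. The \emph{gain} of $\G$ over the model of independent variables is
\[
\Phi(\G)=f(\emptyset)-f(\G)\geq0.
\]
Let $\Phi_w$ be the largest gain of a chordal graph of treewidth at most $w$. Adding edges cannot decrease the gain, so no non-chordal graph of that treewidth does better. Here the bound on the treewidth plays the role of the $l_1$ penalty in the GL.

Fix $K\geq w$. An algorithm has \emph{width} $K$ and \emph{ratio} $\kappa$ if it always returns a chordal graph $\G$ of treewidth at most $K$ with $\Phi(\G)\geq\Phi_w/\kappa$. As in~\cite{KS}, polynomial time refers to fixed $w$ and $K$. We assume only that $\Sigma$ is rational and that its principal submatrices of order at most $K+1$ are nonsingular, which keeps the gains finite. In particular, there may be far fewer than $d$ samples.

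This paper shows that the best possible ratio is $w^{\Theta(w)}$ for all $K$ up to almost $w^2/8$, and $w^{\Theta(1)}$ from $K=w^2+2w$ onward. Both statements come from the linear structure of Gaussian variables. The variables of a separator can be canceled from a regression by using other regressions that involve them. This makes a deep clique tree unnecessary, but it may take on the order of $w$ regressions with $w$ variables each.

{\bf Notations:} We write $m=w+1$ and abbreviate treewidth to width. The graph $\mathrm{supp}(S)$ records the nonzero off-diagonal entries of $S$. The $u$th entry of a vector $a$ is $a(u)$, and $\mathbf e_v$ is the $v$th coordinate vector. We set $\langle a,b\rangle=a^T\Sigma b$ and $\|a\|^2=\langle a,a\rangle$. For a set $F$ of indices, $F^{<u}$ and $F^{\geq u}$ consist of its elements below $u$ and at least $u$, respectively. Logarithms are natural.

\section{Preliminaries}

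This section collects the known facts used in the proofs.

\subsection{The gain of a chordal graph}

The vertices of a chordal graph can be numbered so that the set $I_v$ of later neighbors of each vertex $v$ is a clique. Such a numbering is a \emph{perfect elimination ordering}, and the width equals $\max_v|I_v|$. Put $J_v=I_v\cup\{v\}$. For every clique $F$,
\begin{equation}\label{tail}
u\in F\quad\Longrightarrow\quad F^{\geq u}\subseteq J_u .
\end{equation}
A chordal graph of width $w$ has a proper coloring with $m$ colors.

Let $x$ be a Gaussian vector with covariance $\Sigma$. For $v\notin P$, define
\[
g(v|P)=\log\frac{\mathrm{Var}(x_v)}{\mathrm{Var}(x_v\,|\,x_P)},\qquad \rho(v|P)=1-e^{-g(v|P)}.
\]
These satisfy $g/(1+g)\leq\rho\leq g$. The closed-form solution of~\eqref{mle} on a chordal graph~\cite{VA,FZS} gives
\begin{equation}\label{gain}
\Phi(\G)=\sum_{v}g(v|I_v).
\end{equation}
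Rescaling the variables changes none of these quantities. If $\Sigma$ has a unit diagonal, linear regression yields
\begin{align}
e^{-g(v|P)}&=\min\|\mathbf e_v-a\|^2,\label{var1}\\
\rho(v|P)&=\max\{\langle\mathbf e_v,a\rangle^2:\|a\|\leq1\},\label{var2}
\end{align}
where $a$ ranges over the vectors supported on $P$.

\subsection{Barycentric bases}

Every finite family of vectors contains a basis of its span in which all members of the family have coefficients in $[-1,1]$. Indeed, by Cramer's rule, a basis of maximum volume has this property. Following Awerbuch and Kleinberg~\cite{AK}, we call it \emph{barycentric}.

\subsection{Label cover}

An instance of label cover is a bipartite graph $(V,E)$, with sides named $0$ and $1$, and a map $\pi_{e,y}:\Z_R\to\Z_R$ for every edge $e$ and endpoint $y$. Labels $\ell,\ell'$ on the ends of $e=\{y,y'\}$ \emph{satisfy} $e$ if $\pi_{e,y}(\ell)=\pi_{e,y'}(\ell')$. The \emph{value} of the instance is the largest fraction of edges satisfied by a labeling of $V$. By the PCP and parallel repetition theorems~\cite{ALMSS,Raz}, for every $\delta_0>0$ there is an $R$ for which it is NP-hard to distinguish value $1$ from value at most $\delta_0$.

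\section{Main Results}

The first theorem shows that cliques of size $(w+1)^2$ suffice for a polynomial ratio.

\vspace{2mm}
\begin{theorem}\label{upper}
For every $w\geq2$, there is a deterministic algorithm with width $w^2+2w$ and ratio $\mathcal{O}(w^{14}\log w)$. Its running time is $d^{\mathcal{O}(w^2)}$ times a polynomial in the bit length of $\Sigma$.
\end{theorem}

\vspace{2mm}
The second shows that the quadratic width is needed.

\vspace{2mm}
\begin{theorem}\label{lower}
Assume $\mathrm{P}\neq\mathrm{NP}$. The following hold even for positive definite $\Sigma$.
\begin{itemize}
\item[1.] Let $\delta\in(0,1/8)$, let $w$ be large enough in terms of $\delta$, and let $w\leq K\leq(1/8-\delta)w^2$. No polynomial-time algorithm has width $K$ and ratio $w^{\delta w/2}$.
\item[2.] For any fixed $K\geq w$, no polynomial-time algorithm has width $K$ and ratio $\sqrt w/14$.
\end{itemize}
\end{theorem}

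\vspace{2mm}
All proofs are deferred to the Appendix. The algorithm of~\cite{KS} has width $w$ and ratio $8^ww!(w+1)!$ for any monotone clique weights. The gain $\Phi$ is of this form, by the entropy decomposition in~\cite{Srebro}. This completes the picture on both sides of the threshold.

\vspace{2mm}
\begin{corollary}
If $\mathrm{P}\neq\mathrm{NP}$, the best ratio attainable in polynomial time with width $K$ is, for fixed $\delta$ and $w\to\infty$,
\[
\begin{cases}
w^{\Theta(w)}&\text{if } w\leq K\leq(1/8-\delta)w^2,\\
w^{\Theta(1)}&\text{if } K\geq w^2+2w.
\end{cases}
\]
\end{corollary}

\vspace{2mm}
\begin{example}{\rm
Let $w=2k$, and let $X,U_1,U_2,\dots$ be independent standard Gaussian vectors in $\mathbb{R}^k$. Suppose that these are observed together with
\[
Y_i=c_i^TX+\mathbf 1^TU_i+\text{small noise}.
\]
A graph of width $w$ predicts each $Y_i$ from $U_i$ and the shared vector $X$. Now take a barycentric basis of the vectors $c_i$. Every other $Y_i$ can be predicted \emph{without} $X$, from $U_i$ and the at most $k$ pairs $(Y_t,U_t)$ of the basis. The noise grows by a factor of at most $k+1$, and about $w^2/4$ variables are used. On the other hand, for generic $c_i$, a set of $q$ pairs can stand in for only $q$ coordinates of $X$.}
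\end{example}

\subsection{Flattening a Clique Tree}

We first extend the example to all chordal graphs and all covariance matrices.

\vspace{2mm}
\begin{definition}
A {\bf triple} $(C,Q,v)$ consists of a {\bf center} $C$ of at most $mw$ vertices, a {\bf petal} $Q$ of at most $w$ vertices, and a {\bf client} $v$, such that $C$, $Q$ and $\{v\}$ are disjoint. The sets $C$ and $Q$ may be empty. The {\bf score} of the triple is $g(v|C\cup Q)$.
\end{definition}

\vspace{2mm}
\begin{theorem}\label{flat}
For every chordal graph $\G$ of width at most $w$, there is a set of triples with the following properties.
\begin{itemize}
\item {\bf Property 3-i:} Each vertex is the client of at most one triple, lies in at most $w$ of the distinct centers, and lies in the petal of at most $2m^3$ of the distinct pairs $(C,Q)$.
\item {\bf Property 3-ii:} The total score is at least
\[
\frac{\Phi(\G)}{8m^5(m+1)^2\,(1+4\log(m+1))}.
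\]
\end{itemize}
\end{itemize}
\end{theorem}

\vspace{2mm}
The sets $C\cup Q\cup\{v\}$ are usually not cliques of $\G$. This is the main departure from~\cite{KS}, where a subgraph of $\G$ with $w+1$ levels is extracted and a factor is lost at each level. Note also that $\Sigma$ need not satisfy any conditional independence relation of $\G$.

\subsection{Finding a Flat Structure}

Call the possible centers $C$, pairs $(C,Q)$ and triples $(C,Q,v)$ \emph{nodes}. They \emph{claim} the vertices of $C$, of $Q$ and of $\{v\}$, respectively. Introduce a variable $z$ for each node, and write
\[
\mu_C(u)=\sum_{Q\ni u}z_{C,Q}+\sum_Q z_{C,Q,u}.
\]
Consider the linear program
\begin{subequations}\label{lp}
\begin{align}
\text{maximize}\ \ &\textstyle\sum g(v|C\cup Q)\,z_{C,Q,v}\\
\text{subject to}\ \ &0\leq z_{C,Q,v}\leq z_{C,Q}\leq z_C\leq1,\\
&\mu_C(u)\leq z_C\quad\forall\, C,u,\label{local}\\
&\textstyle\sum_{C\ni u}z_C+\sum_C\mu_C(u)\leq1\quad\forall\, u.\label{global}
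\end{align}
\end{subequations}

\begin{algor}\label{alg}\ \\
\textbf{Input.} The matrix $\Sigma$ and the width $w$.\\
\textbf{Output.} A chordal graph of width at most $w^2+2w$.\\
\textbf{Algorithm.} Solve~\eqref{lp}. Toss an independent coin for every center, pair and triple, with respective success probabilities
\[
\frac{z_C}{3m^2},\qquad\frac{z_{C,Q}}{3m\,z_C},\qquad\frac{z_{C,Q,v}}{z_{C,Q}},
\]
where $0/0=0$. A node is \emph{active} if its coin and the coins of its prefixes succeed. A \emph{rival} of $(C,Q,v)$ is a node, other than this triple and its two prefixes, that claims a vertex of $C\cup Q\cup\{v\}$. Keep the active triples that have no active rival. For each of them, make $C\cup Q\cup\{v\}$ a clique.
\end{algor}

\vspace{2mm}
Top-down rounding of this kind is due to~\cite{GKR,KS}, and local constraints similar to~\eqref{local} appear in~\cite{BCG}. With only three levels, the rounding loses a factor of $27m^3$. The recursion used in~\cite{FZS} then computes the inverse covariance estimate on the output graph in time linear in $d$.

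\subsection{Necessity of a Quadratic Width}

The lower bound uses the following combinatorial tool.

\vspace{2mm}
\begin{lemma}\label{gap}
Fix integers $1\leq L\leq K$. Given a graph $H$ whose edges are divided into $n$ classes, it is NP-hard to distinguish the following cases.
\begin{itemize}
\item {\bf Yes:} Some subgraph of $H$ of width at most $L$ contains one edge from every class.
\item {\bf No:} Every chordal graph of width at most $K$ on the vertices of $H$ shares at most $7n/\sqrt L$ edges with $H$.
\end{itemize}
\end{lemma}

\vspace{2mm}
Its proof uses the covering gadget of Lund and Yannakakis~\cite{LY}, the critical branching idea of Halperin and Krauthgamer~\cite{HK}, and Lyons' conductance bound for percolation on trees~\cite{Lyons}. To obtain Theorem~\ref{lower}, we stack about $w/4$ layers of copies of $H$. We then encode each choice of one edge per layer as a nearly exact linear relation with about $w/2$ private variables. A clique of subquadratic size holds too few of these relations to cancel the shared variables.

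\section{Conclusions}

Choosing a chordal structure for a Gaussian model has a threshold at quadratic width. Below it, the ratio of Karger and Srebro cannot be improved beyond a constant in the exponent. Above it, a ratio polynomial in $w$ is attainable for every covariance matrix, while a ratio independent of $w$ is not. The location of the threshold between $w^2/8$ and $w^2+2w$ remains open, as does the degree of the polynomial. Algorithm~\ref{alg} enumerates all centers and is not meant for large instances. It would be useful to construct good centers directly, for example from the thresholded covariance matrix.

\appendix

We begin with the structure theorem and the algorithm.

\vspace{2mm}
\textit{Proof of Theorem~\ref{flat}:} Scale $\Sigma$ to have a unit diagonal, number the vertices by a perfect elimination ordering, and write $g_v=g(v|I_v)$ and $\rho_v=\rho(v|I_v)$. Put $\gamma=4\log(m+1)$. Call $v$ \emph{strong} if $g_v\geq\gamma$ and \emph{weak} if $0<g_v<\gamma$. Color $\G$ with $m$ colors, and separate the strong and the weak vertices of each color. One of the resulting $2m$ sets, say $T$, satisfies
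\begin{equation}\label{split}
\sum_{v\in T}g_v\geq\frac{\Phi(\G)}{2m}.
\end{equation}
No two vertices of $T$ are adjacent. By~\eqref{var1} and~\eqref{var2}, each $v\in T$ has a clique $F_v$ and a vector $a_v$ supported on $F_v$, with $\|a_v\|=1$, such that
\begin{align*}
F_v&=J_v,& a_v(v)^2&=e^{g_v}&&\text{if $T$ is strong},\\
F_v&=I_v,& \langle\mathbf e_v,a_v\rangle&=\sqrt{\rho_v}&&\text{if $T$ is weak}.
\end{align*}

\emph{Step 1: Canceling tails.} The \emph{tail at $u$} of a vector is its restriction to the indices at least $u$. Let $T_u=\{v\in T:u\in F_v\}$. By~\eqref{tail}, the tails at $u$ of the vectors $a_v$, $v\in T_u$, span a space of dimension at most $m$. Let $R_u\subseteq T_u$ index a barycentric basis of these tails. We also use a symbol $\infty$, larger than every vertex, with $T_\infty=T$ and $R_\infty=\emptyset$. All tails at $\infty$ are zero. For $r\in T_u$, define
\[
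C_u=\bigcup_{t\in R_u}F_t^{<u},\qquad Q_{r,u}=F_r^{<u}\setminus C_u.
\]
Then $|C_u|\leq mw$. If $y\in C_u$, then $u\in I_y$ by~\eqref{tail}. Hence each vertex lies in at most $w$ of the sets $C_u$.

For $r\in T_u$, let $b_{r,u}$ be $a_r$ minus the unique combination of the $a_t$, $t\in R_u$, that has the same tail at $u$. Its coefficients lie in $[-1,1]$, so
\begin{equation}\label{reduced}
\|b_{r,u}\|\leq m+1,\quad b_{r,u}\text{ is supported on }C_u\cup Q_{r,u}.
\end{equation}
The subtracted combination depends linearly on the tail. Therefore, if $\sum_{r\in T_u}c_ra_r$ has a zero tail at $u$, then
\begin{equation}\label{linear}
\sum_{r\in T_u}c_ra_r=\sum_{r\in T_u}c_rb_{r,u}.
\end{equation}

\emph{Step 2: $T$ is strong.} For $v\in T$, let $u$ be the least element of $I_v\cup\{\infty\}$ with $v\notin R_u$. Assign to $v$ the triple $(C_u,Q_{v,u}\setminus\{v\},v)$. Its petal is contained in $I_v$. Since $T$ is an independent set, $v\notin F_t$ for all other $t\in T$. Hence $v\notin C_u$ and $b_{v,u}(v)=a_v(v)$. By~\eqref{var1} and~\eqref{reduced}, the score is at least
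\[
g_v-2\log(m+1)\geq g_v/2.
\]
If $y$ belongs to the petal, then $y\in I_v$ and $y<u$, so $v\in R_y$. Thus $y$ lies in the petals of at most $m$ triples. Together with~\eqref{split}, this gives both properties.

\emph{Step 3: $T$ is weak.} A single cancellation may now destroy the correlation with $v$, so we use a telescoping sum. For $u<u'$, consider those $r\in T$ for which $u$ and $u'$ are consecutive elements of $F_r\cup\{\infty\}$. Let $R_{u,u'}$ index a barycentric basis of the tails at $u$ of their vectors $a_r$. Then $|R_{u,u'}|\leq m$ and $R_{u,u'}\subseteq T_u\cap T_{u'}$.

Fix $v\in T$. List $F_v$ as $u_1<\dots<u_k$, where $1\leq k\leq w$, and put $u_{k+1}=\infty$. For $1\leq i\leq k$, let $\alpha_i$ be the combination of the $a_r$, $r\in R_{u_i,u_{i+1}}$, that has the same tail at $u_i$ as $a_v$. Its coefficients lie in $[-1,1]$. With $\alpha_0=a_v$ and $\alpha_{k+1}=0$,
\[
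a_v=\sum_{i=1}^{k+1}(\alpha_{i-1}-\alpha_i).
\]
The $i$th difference has a zero tail at $u_i$ and involves only vectors indexed by $T_{u_i}$, so~\eqref{linear} applies to it. Consequently, $a_v$ is a sum of at most $1+2mk\leq2m^2$ terms $c\,b_{r,u}$ with $|c|\leq1$. In each term, either $(r,u)=(v,u_1)$, or
\begin{equation}\label{type}
r\in R_{u',u''}\ \text{ and }\ u\in\{u',u''\}\ \text{ for some }u'<u''.
\end{equation}
One of the terms has $|\langle\mathbf e_v,b_{r,u}\rangle|\geq\sqrt{\rho_v}/(2m^2)$. Assign to $v$ the corresponding triple $(C_u,Q_{r,u},v)$. It is a triple, because every $F_t$ avoids $T$ and has at most $w$ elements. By~\eqref{var2} and~\eqref{reduced}, its score is at least
\[
\frac{\rho_v}{4m^4(m+1)^2}\geq\frac{g_v}{4m^4(m+1)^2(1+\gamma)}.
\]
With~\eqref{split}, this proves Property 3-ii.

It remains to count the pairs $(r,u)$ that are used and satisfy $y\in Q_{r,u}$, for a given vertex $y$. Since $Q_{v,u_1}=\emptyset$, they obey~\eqref{type}. We have $y\in F_r$ and $y<u''$, so $y\leq u'$ and $u'\in J_y$. Also $u''\in I_{u'}\cup\{\infty\}$. There are thus at most $m$ choices for each of $u'$, $u''$ and $r$, and two choices for $u$. This proves Property 3-i.\done

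\textit{Proof of Theorem~\ref{upper}:} Apply Theorem~\ref{flat} to a graph with gain $\Phi_w$. Give the value $1/(2m)$ to the centers that occur, the value $1/(6m^4)$ to the pairs and triples that occur, and zero to all other nodes. By Property 3-i,
\[
\sum_C\mu_C(u)\leq\frac{2m^3+1}{6m^4}\leq\frac1{2m},\qquad\sum_{C\ni u}z_C\leq\frac12,
\]
so this point is feasible for~\eqref{lp}. By Property 3-ii, the optimal value $\mathrm{LP}$ of~\eqref{lp} is at least $\Phi_w/\mathcal{O}(m^{11}\log m)$.

Consider the output of Algorithm~\ref{alg}. Every vertex of a kept triple is claimed by exactly one active node. Hence listing the clients first, then the petal vertices, and then all remaining vertices gives a perfect elimination ordering. In this ordering $I_v=C\cup Q$ for every kept triple, and the width is at most $mw+w=w^2+2w$. By~\eqref{gain}, the gain is at least the total score of the kept triples, which is at least
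\[
\Psi=\sum_{\tau\text{ active triple}}\mathrm{score}(\tau)\,(1-\#\{\text{active rivals of }\tau\}).
\]

A triple $\tau=(C,Q,v)$ is active with probability $z_\tau/(9m^3)$. Condition on this event. A node $\nu$ with a center other than $C$ is active with probability at most $z_\nu/(3m^2)$. Since $|C\cup Q\cup\{v\}|\leq m^2$, constraint~\eqref{global} bounds the expected number of such active rivals by $1/3$. A node $\nu$ with center $C$ and a petal other than $Q$ is active with probability $z_\nu/(3mz_C)$. It claims no vertex of $C$, and $|Q\cup\{v\}|\leq m$, so~\eqref{local} bounds the expected number of these active rivals by $1/3$. There are no other rivals. It follows that
\[
\mathbb{E}\Psi\geq\frac{\mathrm{LP}}{27m^3}\geq\frac{\Phi_w}{\mathcal{O}(w^{14}\log w)}.
\]

There are $d^{\mathcal{O}(w^2)}$ nodes, and $\Psi$ is a polynomial of degree at most six in the coins. Fixing the coins one at a time, without decreasing the conditional expectation of $\Psi$, makes the algorithm deterministic. Finally, each score is the logarithm of a rational number. Replacing it by a rational lower estimate within a factor of two at most doubles the ratio.\done

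We now turn to the lower bounds. Fix $L$ and an instance of label cover. A \emph{path} of length $j\in\{1,\dots,L\}$ is a pair $(y,\ell)\in V^j\times\Z_R^j$. A \emph{challenge} $(e,x)$ consists of edges $e_1,\dots,e_L$ and functions $x_1,\dots,x_L:\Z_R\to\{0,1\}$. A path is \emph{relevant} to the challenge if $y_i\in e_i$ for all $i\leq j$. Step $i$ of a relevant path is \emph{open} if $x_i(\pi_{e_i,y_i}(\ell_i))$ equals the side of $y_i$. A path is open if it is relevant and all its steps are open.

\vspace{2mm}
\begin{lemma}\label{branch}
For every $L$, there is a $\delta_0>0$ such that the following holds for all instances of value at most $\delta_0$. Let $\A$ be a random set of paths such that, for each vertex sequence $y$, the expected number of $\ell$ with $(y,\ell)\in\A$ is at most one. Draw a uniform challenge independently of $\A$, and let $\xi$ be the largest number of members of $\A$ that are prefixes of one open path. Then $\mathbb{E}\xi\leq4\sqrt L+1$.
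\end{lemma}

\vspace{2mm}
\textit{Proof:} Put $U=L2^{L+2}$ and $\delta_0=1/(2L^24^LU^2)$. Obtain $\A'$ from $\A$ by deleting all paths whose vertex sequence occurs more than $U$ times. There are fewer than $2^{L+1}$ relevant vertex sequences. By Markov's inequality, a relevant path is deleted with probability at most $1/(2L)$.

Say that position $i$ \emph{clashes} if two relevant paths of $\A'$ use opposite ends of $e_i$, with labels that satisfy $e_i$. Condition on $\A$ and on all $e_k$ with $k\neq i$. For each vertex $y^*\in V$, list the labels $\ell_i$ of the paths in $\A'$ with $y_i=y^*$ and $y_k\in e_k$ at all other positions. These lists do not depend on $e_i$, and they have size at most $2^LU$. Choosing random labels from them satisfies each edge that would cause a clash with probability at least $(2^LU)^{-2}$. Hence position $i$ clashes with probability at most $\delta_04^LU^2=1/(2L^2)$.

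Call $(\A,e)$ \emph{good} if no relevant path is deleted and no position clashes. The other outcomes have probability at most $1/L$ and contribute at most $1$ to $\mathbb{E}\xi$.

Fix a good pair and an integer $t\geq1$. Consider the tree of all prefixes of the relevant paths in $\A$, rooted at the empty path $\emptyset$. As there are no clashes, all steps that depend on a given bit of $x$ require the same value of it. After complementing some bits, the events that steps are open are therefore increasing in independent fair bits.

For a vertex $\sigma$ of the tree, let $\psi_\sigma$ be the positive part of $t$ minus the number of prefixes of $\sigma$ in $\A$, counting $\sigma$ itself. Let $q_\sigma$ be the probability that zero or more open steps lead from $\sigma$ to a vertex with $\psi=0$, and put $c_\sigma=q_\sigma/(2-q_\sigma)$. Suppose $\psi_\sigma>0$. Decreasing events of independent bits are positively correlated~\cite{Harris}, so
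\[
1-q_\sigma\geq\prod_\tau(1-q_\tau/2),
\]
where $\tau$ ranges over the children of $\sigma$. We have $q/(2-q)=\tanh(-\frac12\log(1-q))$, and $\tanh$ is increasing and subadditive on $[0,\infty)$. Hence
\[
c_\sigma\leq\sum_\tau\frac{q_\tau}{4-q_\tau}=\sum_\tau\frac{c_\tau}{2+c_\tau}.
\]
The Cauchy--Schwarz inequality gives $\frac{c_\tau}{2+c_\tau}\psi_\sigma^2\leq(\psi_\sigma-\psi_\tau)^2+\frac12c_\tau\psi_\tau^2$. Therefore
\[
c_\sigma\psi_\sigma^2\leq\sum_\tau\left(\mathbf 1\{\tau\in\A\}+\tfrac12c_\tau\psi_\tau^2\right),
\]
which also holds if $\psi_\sigma=0$. Iterating from the root yields
\[
c_\emptyset\,t^2\leq\sum_{\tau\in\A\text{ relevant}}2^{1-\mathrm{length}(\tau)}.
\]
There are $2^j$ relevant vertex sequences of length $j$, so the right-hand side has expectation at most $2L$. Since $q_\emptyset\leq2c_\emptyset$, the probability that $(\A,e)$ is good and $\xi\geq t$ is at most $4L/t^2$. Thus
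\[
\mathbb{E}\xi\leq1+\int_0^\infty\min\{1,4L/t^2\}\,dt=1+4\sqrt L,
\]
as claimed.\done

\textit{Proof of Lemma~\ref{gap}:} We reduce from label cover with the value $\delta_0$ of Lemma~\ref{branch}.

\emph{A partial order.} Let $\Gamma=\prod_{j=1}^L\Z_R^j$. For $\ell\in\Z_R^j$, let $[\ell]\in\Gamma$ have $\ell$ as its $j$th component and zeros elsewhere. A \emph{hub} of level $j$ is a pair $(y,z)\in V^j\times\Gamma$. A \emph{leaf} is a tuple $(e,x,z)$, where $(e,x)$ is a challenge and $z\in\Gamma$. Let a superscript $-$ delete the last entry of a sequence. Order the hubs and leaves by the transitive closure of
\begin{align*}
(y^-,z+[\ell^-])&\prec(y,z+[\ell])&&\text{for paths of length}\geq2,\\
(y,z')&\prec(e,x,z)&&\text{if $y_i\in e_i$ for all $i$},
\end{align*}
where $z,z'\in\Gamma$ are arbitrary. This order has two properties.
\begin{itemize}
\item[(a)] Comparable hubs of levels less than $j$ agree in the $j$th component of $\Gamma$.
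\item[(b)] If two paths satisfy $(y',z+[\ell'])\prec(y,z+[\ell])$, then $(y',\ell')$ is a prefix of $(y,\ell)$.
\end{itemize}
Indeed, a descent from level $k$ to level $k-1$ subtracts some $\ell^k$ from component $k$, adds $(\ell^k)^-$ to component $k-1$, and changes no other component. This gives (a). For (b), let the levels be $i<j$. Comparing the components $j,j-1,\dots,i$ at the two ends of the descent gives, in turn, $\ell^j=\ell$, then $\ell^k=(\ell^{k+1})^-$ for $i<k<j$, and finally $\ell'=(\ell^{i+1})^-$.

\emph{The graph $H$.} Let $D(u)=\{u':u'\preceq u\}$. For all leaves, $|D(u)|$ equals the constant $\Delta=1+(2^{L+1}-2)|\Gamma|$. Put $N=K\Delta^3$. The vertices of $H$ are the \emph{copies} $(u,\theta)$, where $u$ is a hub or a leaf and $\theta:D(u)\to\{1,\dots,N\}$. For each leaf $u=(e,x,z)$ and each open path $(y,\ell)$, join every copy $(u,\theta)$ to $(h,\theta|_{D(h)})$, where $h=(y,z+[\ell])$. A class consists of the edges from one leaf copy to the hubs of one level. Thus $n$ is $L$ times the number of leaf copies. The construction has polynomial size.

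\emph{Value one.} Let $\ell^*$ be a labeling that satisfies all edges, applied entrywise to sequences. Every hub has a unique representation $(y,z+[\ell^*(y)])$. If its level exceeds one, declare its parent to be $(y^-,z+[\ell^*(y^-)])$. For a leaf $(e,x,z)$, exactly one end of each $e_i$ gives an open step under $\ell^*$. These ends form a sequence $y$, and we declare the parent of the leaf to be $(y,z+[\ell^*(y)])$. Define the parents of copies by restricting $\theta$. This gives a rooted forest in which each vertex has at most $L$ proper ancestors. Each leaf copy is adjacent in $H$ to its $L$ proper ancestors, one in each of its classes. Since these edges join ancestors to descendants, they form a graph of width at most $L$.

\emph{Value at most $\delta_0$.} Let $\G$ be chordal of width at most $K$, with a perfect elimination ordering. Draw a uniform function $\theta$ from all hubs and leaves to $\{1,\dots,N\}$. By restriction, it determines one copy of each. Write $u\to u'$ if the copy of $u'$ is a later neighbor of the copy of $u$ in $\G$. If $u'\notin D(u)$, then $u\to u'$ has probability at most $K/N$: once the copy of $u$ is fixed, $\theta(u')$ is still uniform and must take one of at most $K$ values.

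Next we decode labels. Let $h=(y,z')$ be a hub of level $j$. If $h\to h'$ for some $h'\prec h$, take the first such $h'=(y',z'')$ in a fixed enumeration, and let $\mathrm{lab}(h)$ be the $j$th component of $z'-z''$. Otherwise put $\mathrm{lab}(h)=0$. Draw a uniform leaf $u=(e,x,z)$ independently of $\theta$, so that its copy is a uniform leaf copy. Set
\[
\A=\{(y,\ell):\mathrm{lab}(y,z+[\ell])=\ell\}.
\]
This set is independent of $(e,x)$. Since $z+[\ell]$ is uniform for every $\ell$, the expected number of $\ell$ with $(y,\ell)\in\A$ is exactly one. Hence Lemma~\ref{branch} applies.

Call the outcome \emph{clean} if $u'\to u''$ implies $u''\prec u'$ for all $u',u''\in D(u)$. This fails with probability at most $\Delta^2K/N=1/\Delta$. Let $t\leq\Delta$ be the number of edges at the copy of $u$ that are common to $\G$ and $H$.

In a clean outcome, these edges lead to later neighbors of that copy, which are pairwise adjacent. The corresponding hubs therefore form a chain $h_1\prec\dots\prec h_t$, with $h_i\to h_{i-1}$. Write $h_i=(y^i,z+[\ell^i])$ with $(y^i,\ell^i)$ open. By (b), all these paths are prefixes of the last one. Let $i\geq2$, let $j$ be the level of $h_i$, and let $h'$ be the hub that defines $\mathrm{lab}(h_i)$. Since $h_i\to h'$ and $h_i\to h_{i-1}$, the copies of $h'$ and $h_{i-1}$ are equal or adjacent, so these hubs are comparable. By (a), the $j$th component of $h'$ equals that of $h_{i-1}$, which is that of $z$. Thus $\mathrm{lab}(h_i)=\ell^i$ and $(y^i,\ell^i)\in\A$.

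It follows that $t\leq\xi+1$ in a clean outcome. Hence $\mathbb{E}t\leq4\sqrt L+3\leq7\sqrt L$. Multiplying by the number $n/L$ of leaf copies completes the proof.\done

\textit{Proof of Theorem~\ref{lower}, part 1:} Put $s=\lfloor w/4\rfloor$, $p=w-2s$ and $L=\lceil w/2\rceil$. Since $p\geq w/2$, we have $s-K/p\geq2\delta w-1$. Therefore, as $w\to\infty$,
\begin{equation}\label{phi}
\varphi:=2^s\big(7/\sqrt L\big)^{s-K/p}\leq w^{-(\delta-o(1))w}.
\end{equation}
Take $w$ so large that $L\geq49$ and $\varphi\leq1$. Let $H$ be an instance of Lemma~\ref{gap}.

\emph{Step 1: Requests and options.} For every sequence $\sigma$ of fewer than $s$ classes, including the empty one, take a separate copy $H_\sigma$ of $H$. A \emph{request} is a sequence $\omega$ of $s$ classes. An \emph{option} $h$ of $\omega$ selects, for each $i\leq s$, an edge of class $\omega_i$ in $H_{(\omega_1,\dots,\omega_{i-1})}$. The \emph{inputs} of $h$ are the $2s$ ends of these edges and $p-1$ new vertices private to $h$. Let $D$ be the total number of options.

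Let $A$ be a matrix with a row for each vertex and a column for each option, where $A_{uh}\neq0$ exactly when $u$ is an input of $h$. We require that a square submatrix of order at most $K$ be nonsingular whenever its support contains a perfect matching. Such a matrix can be found in polynomial time. With indeterminate entries, the determinants in question are polynomially many nonzero multilinear polynomials of constant size. Assign positive integers to the entries one at a time. Each polynomial becomes identically zero for at most one value of the current entry, so polynomially bounded values suffice. Let the integer $B\geq1$ bound the Euclidean lengths of the columns.

\emph{Step 2: The covariance matrix.} Choose $\varepsilon$ as the reciprocal of a polynomially bounded integer, with
\begin{equation}\label{eps}
\varepsilon^2(K^2B^{2K}+KD^2)\leq\varphi.
\end{equation}
Let all $X_u$, $\zeta_h$ and $\nu_{\omega,j}$ be independent standard Gaussians. Let $\Xi_\omega$ be the sum of $\zeta_h$ over the options of $\omega$. Define $\Sigma$ as the covariance matrix of the variables $X_u$ together with
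\[
Y_h=\sum_uA_{uh}X_u+\varepsilon\zeta_h,\qquad Z_{\omega,j}=\varepsilon\,\Xi_\omega+\nu_{\omega,j},
\]
where $1\leq j\leq M$. We call the variables $Z_{\omega,j}$ \emph{probes}. The construction is triangular, so $\Sigma\succ0$. Probes have variance at most $2$, and all variances are at most $2B^2$.

The matrix $\Sigma/\varepsilon^2$ is integral, so its principal minors are at least one. By Hadamard's inequality, for $|P|\leq K$,
\[
g(v|P)=\log\frac{\Sigma_{vv}\det\Sigma_{P}}{\det\Sigma_{P\cup\{v\}}}\leq(K+1)\log\frac{2B^2}{\varepsilon^2},
\]
where $\Sigma_P$ is the principal submatrix on $P$. This bound does not depend on $M$. Put $\Lambda=Mn^s\varepsilon^2$. Choose a polynomially bounded $M$ such that, in any chordal graph of width at most $K$, the variables other than probes contribute at most $\varphi\Lambda$ to~\eqref{gain}.

\emph{Step 3: The Yes case.} Use the subgraph of Lemma~\ref{gap} in every copy of $H$. A sequence $\sigma$ then determines one edge in each of the copies indexed by its proper prefixes. Add the ends of these edges to all bags of a width-$L$ tree decomposition of the subgraph in $H_\sigma$. Link it to a bag of the preceding copy that contains these ends. The bags have size at most $L+1+2(s-1)\leq w+1$.

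Each request $\omega$ now has an option $h$ whose $2s$ shared inputs lie in one bag. Attach a bag with the $w$ variables formed by $Y_h$ and the inputs of $h$. For each probe of $\omega$, attach a further bag containing the probe and these $w$ variables. Leave all other variables isolated. Turning the bags into cliques gives a chordal graph of width at most $w$, in which the probes can be eliminated first. The neighbors of a probe determine $\zeta_h$, whose squared correlation with the probe is at least $\varepsilon^2/2$. Hence
\begin{equation}\label{yes}
\Phi_w\geq\Lambda/2.
\end{equation}

\emph{Step 4: Few cancellations in the No case.} Let $\G$ be chordal of width at most $K$. Consider a probe of the request $\omega$, and let $P$ be its clique of later neighbors. Let $A'$ be the submatrix of $A$ with the columns $h$ such that $Y_h\in P$ and the rows $u$ such that $X_u\notin P$. Call the probe \emph{lucky} if some option $h$ of $\omega$ belongs to a minimal linearly dependent set $\mathcal J$ of columns of $A'$.

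Suppose that this happens. No row of $A'$ can meet the support of exactly one column of $\mathcal J$. Hence all private inputs of the options in $\mathcal J$ lie in $P$. Counting them together with the variables $Y_h$ gives $p|\mathcal J|\leq K$. By the choice of $A$, the support of $A'$ has no matching that covers $\mathcal J$. By Hall's theorem, some subset of $\mathcal J$ meets fewer rows than it has columns. That subset is dependent, so it equals $\mathcal J$. Consequently, fewer than $K/p$ inputs of $h$ lie outside $P$.

Since $P$ is a clique, at least $s-K/p$ of the edges selected by $h$ are edges of $\G$. For a uniform request $\omega$, consider the event that $\G$ contains an edge of class $\omega_i$ in $H_{(\omega_1,\dots,\omega_{i-1})}$. Given $\omega_1,\dots,\omega_{i-1}$, its probability is at most $7/\sqrt L$, by the No case of Lemma~\ref{gap}. A union bound over the sets of indices $i$ shows that at most a fraction $\varphi$ of the requests have a lucky probe.

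\emph{Step 5: The gain in the No case.} Let $W$ be a linear combination of the non-probe variables in $P$, with unit variance and with coefficient $t_h$ on $Y_h$. Then
\[
\mathrm{Cov}(W,\Xi_\omega)=\varepsilon\sum_{h\text{ option of }\omega}t_h,
\]
with at most $K$ nonzero terms. The components of $W$ along the independent variables $\zeta_h$ and $X_u\notin P$ show that $\varepsilon t$ and $A't$ have Euclidean length at most one. The first bound gives $\mathrm{Cov}(W,\Xi_\omega)^2\leq K$.

If the probe is not lucky, each column $h$ of $A'$ that is an option of $\omega$ lies outside the span of the other columns. Its squared distance from that span is a ratio of two positive integer Gram determinants, with denominator at most $B^{2K}$. Thus $|t_h|\leq B^K$, and $\mathrm{Cov}(W,\Xi_\omega)^2\leq\varepsilon^2K^2B^{2K}$.

The non-probe variables in $P$ reduce the variance of the probe by $\varepsilon^2\max_W\mathrm{Cov}(W,\Xi_\omega)^2$. Given these variables, the probes in $P$ have a covariance matrix at least the identity, and each has covariance at most $\varepsilon^2D$ in absolute value with our probe. They reduce its variance by at most a further $K\varepsilon^4D^2$. The remaining variance is at least one, so the term of the probe in~\eqref{gain} is at most the total reduction. By~\eqref{eps}, this is at most $\varepsilon^2(K+\varphi)$ for a lucky probe and $\varepsilon^2\varphi$ for any other. Adding the contribution of the non-probe variables gives
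\begin{equation}\label{no}
\Phi(\G)\leq(K+2)\varphi\Lambda.
\end{equation}
By~\eqref{phi}, the bounds~\eqref{yes} and~\eqref{no} differ by a factor greater than $2w^{\delta w/2}$ for large $w$. An algorithm with width $K$ and ratio $w^{\delta w/2}$ would therefore distinguish the two cases of Lemma~\ref{gap}.\done

\textit{Proof of Theorem~\ref{lower}, part 2:} Take $H$ from Lemma~\ref{gap} with $L=w$, and let it have $d$ vertices. Let $\Sigma$ be the identity plus $\eta=1/(4d)$ times the adjacency matrix of $H$. The eigenvalues of every principal submatrix lie in $[3/4,5/4]$. If $v$ has $k$ neighbors of $H$ in $P$, then
\[
\tfrac45\eta^2k\leq\rho(v|P)\leq\tfrac43\eta^2k\leq\tfrac1{12}.
\]
Since $\rho\leq g\leq\rho/(1-\rho)$, the gain of a chordal graph lies between $\frac45\eta^2$ and $\frac{16}{11}\eta^2$ times the number of edges that it shares with $H$. The two cases of Lemma~\ref{gap} are thus separated by a factor of $11\sqrt w/140>\sqrt w/14$.\done

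\end{document}
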